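# Learning Latent Trees from Confounded Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Kesten–Stigum regime, a latent Ising tree with $n$ leaves can be recovered from $O(\log n)$ samples, provided that every sample comes from the same model. We remove this proviso. Suppose an unknown $\alpha$-fraction of the samples is genuine and the rest is arbitrary. Then $O(\alpha^{-2}\log n)$ samples yield a list of at most $2/\alpha$ trees, one of which is within $O(\log(2/\alpha))$ cut-and-reattach moves of the truth. Both the sample size and the error are optimal up to constants. For mixtures of latent trees, we recover every component to the same accuracy, with no genericity or separation assumption. Recovery is exact once the components are a constant multiple of $\log(2/\alpha)$ moves apart. For fixed $\alpha$, mixtures and added outliers are handled in polynomial time.

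## 1 Introduction

A latent tree model explains $n$ observed variables by a tree of unobserved ones. Steel conjectured that $O(\log n)$ samples determine the tree whenever its hidden states can be estimated from the leaves. For the Ising model this was established by Mossel (2004), Daskalakis, Mossel, and Roch (2011), and Mihaescu, Hill, and Rao (2013).

These results assume that a single model generates all the data. Often an unrecorded variable decides which model generates each sample. Such a variable is a confounder, since it acts on all leaves at once. It can make a mixture on one tree reproduce the distribution of another tree exactly (Matsen and Steel 2007).

Positive results for mixtures therefore assume generic parameters, random trees, or a special form of mixing, and they use polynomially many samples or the exact distribution. To our knowledge, two questions have remained open. Does the logarithmic sample bound survive mixing? And what can be guaranteed for a worst-case mixture?

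We answer both. **A confounder can conceal only a bounded number of rearrangements of the tree, however large the tree is, and logarithmically many samples reveal the rest.**

Section 2 defines the problem. In Section 3, Theorem 1 gives a test between any two trees that uses no edge parameters. Its error decays exponentially in the *product* of the sample size and the distance between the trees. Section 4 turns the test into algorithms for arbitrary contamination (Theorem 2) and for mixtures (Theorem 3). Section 5 gives lower bounds. Two examples show where confounded samples arise.

**Genomes:** Each column of a sequence alignment is a sample. Columns evolve at different rates, some genes have been transferred between species, and some columns are misaligned. The data do not say which column is which.

**Network tomography:** Each probe travels down a routing tree and is measured at the receivers. The network may switch routing trees under load, and the receivers do not observe the switch.

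Our starting point is an idea of Tennenholtz, Mannor, and Shalit (2020) from off-policy evaluation, which builds on Kuroki and Pearl (2014) and Miao, Geng, and Tchetgen Tchetgen (2018). A Markov process supplies conditionally independent proxies of its own hidden state. If the proxies are invertible, their unknown observation matrices cancel in a product of observable weight matrices.

In their work the proxies are the past and the future. Here they are computed from subtrees on which two candidate trees agree, so they are valid whichever candidate is true. We then use the same principle a second time: comparisons made in distant parts of the tree are nearly independent views of the hidden source of a sample.

## 2 Preliminaries

### 2.1 Latent Tree Models

A *tree* is unrooted, has leaf set $[n]$ with $n\ge4$, and has internal vertices of degree three. A *cherry* is a pair of leaves with a common neighbor. Deleting an edge leaves two *clades*, each rooted at an endpoint of that edge.

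For a set $X$ of leaves, $T|_X$ is the subtree spanned by $X$, with vertices of degree two suppressed. A tree *displays* $ab|cd$ if some edge separates $a,b$ from $c,d$. Two distinct trees on the same leaves display different splits on some four leaves. We write $\mathrm{dist}$ for graph distance.

A *model* on $T$ gives each vertex $v$ a random state $u_v\in[q]$, where $q\ge2$. Given $u_v$, the components of $T-v$ are independent. A *sample* records the states of the leaves.

Our main example is the *Ising family*, also called the Cavender–Farris–Neyman model. States are uniform signs, flipped independently along the edges. The correlation across edge $e$ is an unknown number
$$\theta_e\in[\theta_-,\theta_+],\qquad 1/\sqrt2<\theta_-\le\theta_+<1 .$$
The value $1/\sqrt2$ is the Kesten–Stigum threshold. Below it, even unconfounded recovery needs polynomially many samples (Mossel 2004).

### 2.2 Tree Recovery

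**Definition 1 (distance).** An *agreement forest* of $T,T'$ is a partition of the leaves such that $T|_X=T'|_X$ for every block $X$, and the blocks span vertex-disjoint subtrees in each of $T$ and $T'$. Let $\Delta(T,T')$ be the least possible number of blocks, minus one.

Allen and Steel (2001) proved that $\Delta$ is the tree-bisection-and-reconnection distance. This is the least number of moves from $T$ to $T'$, where a move deletes an edge and rejoins the two parts anywhere. Hence $\Delta$ is a metric. A move is specified by at most three edges, so for integers $r\ge0$,
$$|\{T':\Delta(T,T')\le r\}|\le(2n)^{3r}.\tag{1}$$

**Definition 2 (confounded data).** Draw $m$ independent samples from a model on $T$. An adversary sees them, together with their hidden states. It keeps a set $G$ of at least $\alpha m$ samples and overwrites the others. The adversary is *additive* if $G$ is independent of the samples. What it writes may still depend on everything.

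> *The goal is to compute from confounded data, without knowing $G$, a short list of trees that contains one close to $T$.*

### 2.3 Vector Notations

For $[q]$-valued variables $x,y$, the matrix $P(X,Y)$ has entries $P(x=i,y=j)$, and $P(X|Y)$ has entries $P(x=i\mid y=j)$. Logarithms are natural unless a base is shown. We identify a set of samples with its set of indices.

## 3 Comparing Trees through Proxies

We work with a family of models that satisfies the following conditions for some known $\lambda\in(0,1)$.

**Assumption 1 (edges).** For all adjacent $v,w$, the matrix $P(U_v|U_w)$ has all entries at least $\lambda$ and absolute determinant at least $\lambda$.

**Assumption 2 (invertible proxies).** Each rooted binary tree $\tau$ comes with a known, possibly randomized map from its leaf states to $[q]$. Whenever $\tau$ is a clade with root $a$ in a model of the family, the output $z_a$ satisfies $|\det P(Z_a|U_a)|\ge\lambda$.

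The observation matrix $O_a=P(Z_a|U_a)$ is unknown, and it depends on every parameter in the clade. Each pair consisting of a sample index and a rooted tree receives its own random bits. These are drawn after the adversary acts and are reused throughout.

The last assumption is needed only for running times.

**Assumption 3 (unconfounded learner).** The proxies are computable in polynomial time. Some polynomial-time algorithm recovers the tree from $O(\log n)$ unconfounded samples with probability at least $1-n^{-3}$.

The Ising family satisfies all three assumptions. The first is immediate, and the other two are published results.

- For $\theta_->1/\sqrt2$ there is $\beta>0$ such that recursive majority, which depends only on the topology and respects sign symmetry, has correlation at least $\beta$ with the root on every rooted binary tree with all $\theta_e\ge\theta_-$ (Mossel 2004, Theorem 4.1; Mihaescu, Hill, and Rao 2013, Theorem 3.5). This correlation equals $\det O_a$.
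- For the Ising family, $O(\log(n/\xi))$ samples suffice to recover any tree in polynomial time with probability $1-\xi$ (Mihaescu, Hill, and Rao 2013, Theorems 4.5 and 4.6 with Equation (4)).

Let $a,b,c,d$ be roots of disjoint clades. Conditional independence gives $P(Z_a,Z_b)=O_aP(U_a,U_b)O_b^\top$. Consider the product of weight matrices
$$W=P(Z_a,Z_b)^{-1}P(Z_a,Z_c)\;P(Z_d,Z_c)^{-1}P(Z_d,Z_b).$$
The observation matrices cancel up to conjugation. As Appendix A.1 shows, $|\det W|<1$ if the tree displays $ab|cd$, and $|\det W|>1$ if it displays $ac|bd$. This gives one local comparison. The next theorem rests on the fact that distant trees always admit proportionally many local comparisons that are nearly independent.

**Theorem 1 (Tree Comparison).** *Under Assumptions 1 and 2 there are constants $c_0,h_0,C_1>0$, depending only on $q$ and $\lambda$, with the following property. Each unordered pair of distinct trees $T,T'$ has an integer*
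$$s(T,T')\ge\Delta(T,T')/C_1$$
*and a test that, on any set of samples, declares at most one of the two trees the winner. On $h\ge h_0$ independent samples from any model of the family on $T$,*
$$P(T\text{ does not win})\le\exp\big(-c_0\,h\,s(T,T')\big).$$
*Both $s$ and the test are computed from the two topologies in polynomial time, apart from evaluating the proxies.*

*Proof.* See Appendix A.2.

The product in the exponent is what defeats the confounder. Selecting $h$ samples out of $m$ multiplies an error probability by at most $(em/h)^h$. Once $s$ exceeds a constant multiple of $\log(em/h)$, no selection changes the winner.

## 4 Recovery from Confounded Data

Below, $C$ is a sufficiently large constant that depends only on the family.

**Theorem 2 (List Recovery).** *Suppose Assumptions 1 and 2 hold, $\alpha\in(0,1]$, and $m\ge C\alpha^{-2}\log n$. There is an algorithm that outputs at most $2/\alpha$ trees such that, against every adversary, with probability at least $1-1/n$ some output $S$ satisfies*
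$$\Delta(S,T)\le C\log(2/\alpha).$$
*Under Assumption 3, the same guarantee against additive adversaries is achieved in time $2^{O(m)}n^{O(1)}$.*

*Proof.* See Appendix A.3.

For fixed $\alpha$ and $m=\lceil C\alpha^{-2}\log n\rceil$, this time is polynomial in $n$. The error does not depend on $n$: the leaves split into $O(\log(2/\alpha))$ blocks, and the output is exactly right on each block.

### 4.1 Recovery of Mixtures

When every sample comes from some tree, the list need not contain spurious trees.

**Theorem 3 (Mixture Recovery).** *Suppose Assumptions 1 and 2 hold. Let $P_1,\dots,P_K$ be any models of the family, on any trees $T_1,\dots,T_K$, with $K\le n$. Draw*
$$m\ge CK\alpha^{-1}\log n$$
*independent samples from $\sum_kw_kP_k$, where every $w_k\ge\alpha$. Put $r^*=C\log(2/\alpha)$. Given $K$ and $\alpha$, an algorithm outputs $K$ trees such that, with probability at least $1-1/n$:*

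1. *Every $T_k$ is within distance $r^*$ of an output, and every output is within distance $r^*$ of some $T_k$.*
2. *If $\Delta(T_j,T_k)>2r^*$ for all $j\ne k$, the outputs are exactly $T_1,\dots,T_K$.*

*Under Assumption 3 this is achieved in time $(2K)^{O(m)}n^{O(1)}$.*

*Proof.* See Appendix A.4.

The first part allows components that share a topology, or that differ only far from the leaves. It also gives a worst-case identifiability statement: two such mixtures with the same distribution have the same trees up to $2r^*$ moves. For fixed $\alpha$, the second part asks only that the trees differ by a constant number of moves.

## 5 Limits of Recovery under Confounding

Neither the residual error nor the factor $\alpha^{-2}$ in Theorem 2 can be improved.

**Theorem 4 (Lower Bounds).** *Consider the Ising family with $n=3M+2$ leaves. There is a constant $\Gamma\ge2$ such that (a) and (b) hold for large $n$, even against additive adversaries.*

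*(a) Fix $\alpha\le1/(2\Gamma)$ and let $m\ge12/\alpha$ be arbitrary. No algorithm that outputs $o(n)$ trees can guarantee, with probability $1/2$, an error below $\lfloor\log_\Gamma(1/(2\alpha))\rfloor$.*

*(b) Fix a prime $p$. Let $\alpha=1/p$ and $m=p^2t$, where $t$ is an integer with $1\le t\le\frac12\log_\Gamma n$. No algorithm that outputs at most $p^2/2$ trees can guarantee, with probability $2/3$, an error below $\lfloor n^{1/8}\rfloor$.*

*(c) Suppose $\theta_-\le0.8$ and $\theta_+$ is close enough to $1$. For $M\ge2$ and every $1\le r\le M$, there are two trees at distance at least $r$, each carrying a mixture of $8^r$ models with weights at least $16^{-r}$, such that the two mixtures have the same distribution.*

*Proof.* See Appendix A.5.

Parts (a) and (c) show that the errors in Theorems 2 and 3 have the right order, even with unlimited data. Part (b) shows an abrupt transition for lists of size $2/\alpha$ when $p\ge5$. The error is polynomial in $n$ at a small multiple of $\alpha^{-2}\log n$ samples, and independent of $n$ at a large multiple.

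## 6 Related Work

**Latent trees:** Besides the work on Steel's conjecture cited above, Mossel, Roch, and Sly (2011; 2013) treat large alphabets and inexact parameters. These papers concern one unconfounded model. In phylogenetics, cancellation of unknown matrices through determinants is the log-det method (Steel 1994). Daskalakis, Mossel, and Roch (2011) cancel the bias of ancestral estimates in four-point tests. Proposition 1 below is a version of these facts.

The closest precedent for Theorem 1 is due to Roch and Sly (2017). To analyze maximum likelihood, they build many well-separated tests from ancestral estimates on shared subtrees. They obtain an error exponent proportional to the sample size times a combinatorial distance. Their tests compare two fully specified models with branch lengths on a grid. Theorem 1 needs neither a grid nor the branch lengths, and it holds for all parameter values at once. Its combinatorial step uses the common subtrees and chains of Allen and Steel (2001).

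**Mixtures:** Non-identifiable mixtures were studied by Štefankovič and Vigoda (2007), Matsen and Steel (2007), and Matsen, Mossel, and Steel (2008). Theorem 4(c) takes products of the kind of ambiguity they found. Generic identifiability is known for a common tree (Allman and Rhodes 2006) and for trees with shared substructure (Rhodes and Sullivant 2012). Anandkumar et al. (2012) learn mixtures of fully observed trees under rank conditions.

The closest algorithmic work is by Mossel and Roch (2012; 2013), who classify samples using many distant pairs of leaves. They handle randomly drawn trees and rate variation with polynomially many samples. Their results allow long branches and general reversible models. Within the Ising family, Theorem 3 gives a logarithmic sample bound for worst-case finite mixtures.

**List-decodable learning:** Learning from a genuine minority is studied by Charikar, Steinhardt, and Valiant (2017). Our packing of nearly disjoint supports follows the resilience argument of Steinhardt, Charikar, and Valiant (2018). Theorem 1 is what makes that argument work with $O(\log n)$ samples and a combinatorial error.

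## 7 Conclusion and Future Work

The logarithmic bound of Steel's conjecture survives mixing and contamination. The price is $\Theta(\log(2/\alpha))$ rearrangements, and it vanishes for mixtures of sufficiently different trees.

Our algorithms enumerate subsets of the data, so the degree of the polynomial running time grows with $1/\alpha$. We do not obtain polynomial time when the adversary chooses the kept samples after seeing them. We also do not know whether the factor $K/\alpha$ in Theorem 3 is optimal.

## Appendix A: Main Results

### A.1 Local Comparison

We begin with a single comparison. For roots $a,b$ of disjoint clades, put $D(a,b)=|\det P(Z_a,Z_b)|$. Let $\hat D(a,b)$ be the same quantity for the empirical distribution of $h$ independent samples. Both lie in $[0,1]$.

**Proposition 1.** *Let $a,b,c,d$ be roots of disjoint clades.*

1. *$D(a,b)\ge\lambda^{q+2+\mathrm{dist}(a,b)}$.*
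2. *If an edge separates $a,b$ from $c,d$, then $D(a,c)D(b,d)\le(1-\lambda)D(a,b)D(c,d)$.*
3. *For any joint law of the two proxies, $P(|\hat D(a,b)-D(a,b)|\ge\varepsilon)\le2^{q^2}e^{-h\varepsilon^2/2}$.*

*Proof.* By Assumption 1, each edge matrix contracts the $\ell_1$ norm of zero-sum vectors by a factor at most $1-\lambda$. Its absolute determinant is therefore at most $1-\lambda$. Also, every state has marginal probability at least $\lambda$.

Put $\pi(v)=\prod_iP(u_v=i)\ge\lambda^q$. For an edge $e=vw$, let
$$\rho_e=\frac{|\det P(U_v,U_w)|}{\sqrt{\pi(v)\pi(w)}}=\sqrt{|\det P(U_v|U_w)\,\det P(U_w|U_v)|}\in[\lambda,1-\lambda].$$
Then $|\det P(U_v|U_w)|=\rho_e\sqrt{\pi(v)/\pi(w)}$, and these factors telescope along a path. Since $P(Z_a,Z_b)=O_aP(U_a,U_b)O_b^\top$,
$$D(a,b)=g_ag_b\prod_{e\in\mathrm{path}(a,b)}\rho_e,\qquad g_a=|\det O_a|\sqrt{\pi(a)}\ge\lambda^{1+q/2}.$$
This proves the first claim. In the second, the factors $g$ cancel:
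$$|\det W|=\frac{D(a,c)D(b,d)}{D(a,b)D(c,d)}=\prod_{e\text{ separating }ab\text{ from }cd}\rho_e^2\le1-\lambda .$$

For the third, a determinant is at most the product of the $\ell_1$ norms of its columns in absolute value. Replacing one column at a time shows that $|\hat D-D|$ is at most the entrywise $\ell_1$ distance between the empirical and true joint matrices. That distance is twice the largest deviation over the $2^{q^2}$ events. Hoeffding's inequality finishes the proof. ∎

### A.2 Proof of Theorem 1

First reduce the pair $T\ne T'$. While the trees share a cherry, delete its two leaves from both, and give their former neighbor a common new label. This step is reversible, so the trees remain distinct. It ends with trees $R,R'$ that have at least four leaves and no common cherry.

Each leaf $a$ of the reduced pair is the root of the same rooted clade in $T$ and in $T'$. Its proxy $z_a$ is therefore valid under both hypotheses. The tree $R$ is a subtree of $T$, and $R'$ is a subtree of $T'$, so distances are unchanged.

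For a leaf $x$ of the reduced pair, let $N(x)$ be the set of leaves within distance $12$ of $x$ in at least one of $R,R'$. Call $x$ *discordant* if $R|_{N(x)}\ne R'|_{N(x)}$. We need two lemmas, which are proved in Appendix B.

**Lemma 1.** *If there are $\nu$ discordant leaves, then $\Delta(T,T')\le386\,\nu$.*

**Lemma 2.** *Let $V_1,\dots,V_t$ be connected vertex sets in a model satisfying Assumption 1, at pairwise distance greater than $2k$. The joint law of their states is pointwise at most $e^{t\zeta_k}$ times the product of their marginal laws, where $\zeta_k=(1-\lambda)^k/\lambda$.*

**Constants.** Choose these in order:

- $\varepsilon_1=\lambda^{q+14}/2$.
- An integer $k_1\ge6$ with $\zeta_{k_1}\le\varepsilon_1^2/32$, and $L=2k_1$.
- $\varepsilon_2=\lambda^{2(q+2+2L)+1}/4$.
- An integer $k_2\ge k_1$ with $\zeta_{k_2}\le\varepsilon_2^2/32$, and $\Lambda=2k_2+2L$.

**Witnesses.** Every discordant leaf $x$ gives a witness of one of two kinds.

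*Kind 1.* Suppose some $y\in N(x)$ is at distance greater than $L$ from $x$ in one tree. It is then within distance $12$ of $x$ in the other. The witness is $\{x,y\}$. It votes for the tree in which the pair is close if $\hat D(x,y)\ge\varepsilon_1$, and otherwise for the other tree.

*Kind 2.* Otherwise all of $N(x)$ is within distance $L$ of $x$ in both trees. Discordance gives four leaves in $N(x)$, which we can name so that $R$ displays $ab|cd$ and $R'$ displays $ac|bd$. They form the witness. It votes for $T$ if
$$\hat D(a,b)\hat D(c,d)-\hat D(a,c)\hat D(b,d)\tag{2}$$
is positive, and otherwise for $T'$.

Keep only the witnesses of the more common kind, say kind $i$. Two witnesses *clash* if a leaf of one is within distance $\Lambda$ of a leaf of the other in either tree.

If the witnesses of $x$ and $x'$ clash, then $x'$ is reached from $x$ by three hops, each of length at most $\Lambda$ in one of the trees. For each $x$ there are thus at most $F=(6\cdot2^\Lambda)^3$ such $x'$, counting $x$ itself. Greedy selection gives $s\ge\nu/(2F)$ witnesses with no clashes.

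Define $s(T,T')=s$, making all choices by a fixed rule on the unordered pair. Lemma 1 gives $\Delta(T,T')\le C_1s$ with $C_1=772F$. A tree wins if it receives a strict majority of the $s$ votes. The construction takes polynomial time.

**Error probability.** Suppose the samples come from $T$. The other case is symmetric. To each witness associate a connected set in $T$, consisting of its clades and the paths between their roots. There is one exception: to a pair that is far apart in $T$, associate its two clades as separate sets.

Every vertex on one of these connecting paths is within distance $L$ of a leaf of its witness. Hence there are at most $2s$ sets, at pairwise distance greater than $2k_i$.

Let $Q$ be the law under which these sets are independent and have their true marginals. Under $Q$ the votes are independent. Each vote is correct if its estimates $\hat D$ are less than $\varepsilon_i$ from their population values under $Q$:

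- For a close pair, $D\ge2\varepsilon_1$ by Proposition 1.
- For a far pair, the proxies are independent under $Q$, so $D=0$.
- For a quartet, Proposition 1 shows that the population value of (2) is at least $\lambda D(a,b)D(c,d)\ge4\varepsilon_2$.

So under $Q$ each vote is wrong with probability at most $2^{q^2+2}e^{-h\varepsilon_i^2/2}$. Apply Lemma 2 to each of the $h$ samples, and take a union bound over the set of wrong votes. For $h$ larger than a constant $h_0$,
$$P(T\text{ does not win})\le e^{2sh\zeta_{k_i}}\;2^s\Big(2^{q^2+2}e^{-h\varepsilon_i^2/2}\Big)^{s/2}\le e^{-sh\varepsilon_i^2/8}.$$
The theorem follows with $c_0=\varepsilon_2^2/8$. ∎

### A.3 Proof of Theorem 2

Say that $T$ *beats* $T'$ on $A$ if it wins their test on the sample set $A$. The next lemma is proved in Appendix B.

**Lemma 3.** *There is a constant $C_2$ with the following property. Let $B$ be a set of independent samples from a model on $T$, and let $h\ge C_2\log n$. With probability at least $1-n^{-3}$, the tree $T$ beats every $T'\ne T$ on every $A\subseteq B$ such that*
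$$|A|\ge h\qquad\text{and}\qquad\binom{|B|}{|A|}\le e^{c_0|A|\,s(T,T')/3}.\tag{3}$$

**Candidates.** For the first claim of the theorem, let $\mathcal C$ be the set of all trees.

For the efficient version, run the learner of Assumption 3 on every subset of the data of the size it requires, stopping it at its time bound. Let $\mathcal C$ be the set of trees it returns. Then $|\mathcal C|\le2^m$. Against an additive adversary, the first samples of $G$ are independent draws from the model. So $T\in\mathcal C$ with probability at least $1-n^{-3}$.

**Algorithm.** Put
$$h=\lceil\alpha^2m/4\rceil,\qquad r=\big\lceil(3/c_0)\log(4e/\alpha^2)\big\rceil .$$
A set $B$ *supports* $S\in\mathcal C$ if $|B|\ge\alpha m$ and, on every $h$-element subset of $B$, the tree $S$ beats each other $S'\in\mathcal C$ with $s(S,S')\ge r$. Output a maximal family of supported trees in which every pair has $s\ge r$. With the efficient candidate set, exhaustive search takes time $2^{O(m)}n^{O(1)}$.

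**Accuracy.** Apply Lemma 3 to the $m$ original samples, before any are overwritten. Since
$$\binom mh\le(em/h)^h\le e^{c_0hr/3},$$
the set $G$ supports $T$, however it was chosen. By maximality, the output contains $T$ or a tree $S$ with $s(S,T)<r$. In the latter case $\Delta(S,T)\le C_1r\le C\log(2/\alpha)$. The total failure probability is at most $2n^{-3}$.

**List size.** Fix a support for each output tree. If two supports shared $h$ samples, each of the two trees would beat the other on those samples. So any two supports share fewer than $\alpha^2m/4$ samples.

Suppose there were $k=\lfloor2/\alpha\rfloor+1$ outputs. Then $k(k-1)\le6/\alpha^2$, and the union of their supports would have size at least
$$k\alpha m-\binom k2\frac{\alpha^2m}{4}>2m-\frac{3m}4>m .$$
This is impossible. ∎

### A.4 Proof of Theorem 3

Let $H$ be the binary entropy in nats. Fix $\eta\in(0,1/2]$ with $H(\eta)\le c_0(1-\eta)/3$, and put $h=\lceil\eta\alpha m/(2K)\rceil$. Form $\mathcal C$ as in Appendix A.3.

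Call a pair $(S,B)$ *stable* if $S$ beats every other $S'\in\mathcal C$ on every $A\subseteq B$ that satisfies (3), with $s(S,S')$ in place of $s(T,T')$. The algorithm searches for a partition $B_1,\dots,B_K$ of the samples and trees $S_1,\dots,S_K\in\mathcal C$ such that each $|B_j|\ge\alpha m/2$ and each $(S_j,B_j)$ is stable. It outputs the trees of any solution. The parts of a partition can be checked separately, which gives the stated running time.

**A solution exists.** Let $G_k$ be the set of samples drawn from component $k$. By the Chernoff bound, $|G_k|\ge\alpha m/2$ except with probability $e^{-\alpha m/8}\le n^{-3}$.

Condition on the component labels. Then $T_k\in\mathcal C$ and $(T_k,G_k)$ is stable except with probability $2n^{-3}$, by Lemma 3 and, in the efficient version, Assumption 3. So the true partition is a solution with probability at least $1-3K/n^3\ge1-1/n$. Assume this event, and consider any solution.

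**Approximate recovery.** Say that $j$ and $k$ are *linked* if $|B_j\cap G_k|\ge h$. Every part of either partition has at least $\alpha m/2$ elements, so it is linked to some part of the other.

Put $r=\lceil(3/c_0)\log(em/h)\rceil$. If $j,k$ are linked and $S_j\ne T_k$, then $s(S_j,T_k)<r$. Otherwise each tree would beat the other on an $h$-element subset of $B_j\cap G_k$.

Since $K\le1/\alpha$, we have $m/h\le2/(\eta\alpha^2)$. Hence linked trees are within distance $C_1r\le r^*$. This proves the first claim.

**Exact recovery.** Suppose the true trees are more than $2r^*$ apart. By the triangle inequality, each $B_j$ is linked to exactly one $G_k$. Every $G_k$ has a link, so the links form a bijection. Relabel so that it is the identity.

The set $A=B_k\cap G_k$ has at least $h$ elements. It omits at most
$$(K-1)(h-1)\le\eta\alpha m/2$$
elements from each of $B_k$ and $G_k$. For either of these sets, call it $B$, we therefore have $|A|\ge(1-\eta)|B|$, and so
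$$\binom{|B|}{|A|}\le e^{H(\eta)|B|}\le e^{c_0|A|/3}.$$
Thus (3) holds for every $s\ge1$. If $S_k\ne T_k$, each would beat the other on $A$. Hence $S_k=T_k$. ∎

### A.5 Proof of Theorem 4

**Construction.** Take a path $v_1,\dots,v_M$ with one extra leaf at each end. Attach to each $v_i$ a clade on three leaves $a_i,b_i,c_i$. Its cherry is $\{a_i,b_i\}$ (type 0) or $\{a_i,c_i\}$ (type 1). Let $T_J$ have type 1 exactly at the indices in $J\subseteq[M]$. Then
$$\Delta(T_J,T_{J'})\ge|J\triangle J'|.\tag{4}$$

To see this, fix an agreement forest and an index $i\in J\triangle J'$. By disjointness, at most one block contains leaves both inside and outside the $i$th triple. That block cannot contain the whole triple, since the two restrictions would differ. So some block lies inside the triple. A further block contains an extra leaf, which proves (4).

For (a) and (b), give every edge correlation $\theta_-$, and let $P_J$ be the leaf law on $T_J$. The vectors
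$$y_i=(u_{a_i}u_{v_i},\,u_{b_i}u_{v_i},\,u_{c_i}u_{v_i})$$
are independent, with law $\mu_0$ or $\mu_1$ according to the type. The leaves are obtained from $(y_i)_i$ by a random map that does not depend on $J$. Both laws have full support, so $\mu_1\le\Gamma\mu_0$ for some constant $\Gamma\ge2$.

**(a)** Let $r=\lfloor\log_\Gamma(1/(2\alpha))\rfloor$, and let $J$ be a uniformly random $r$-element set. Since $P_J\le\Gamma^rP_\emptyset$, we can write
$$P_\emptyset=2\alpha P_J+(1-2\alpha)Q_J$$
for a distribution $Q_J$.

The adversary keeps each sample independently with probability $2\alpha$ and overwrites the others with draws from $Q_J$. If this would keep fewer than $\alpha m$ samples, it keeps them all. That has probability at most $e^{-\alpha m/4}<0.05$. For every $J$, the data are thus within total variation $0.05$ of $P_\emptyset^{\otimes m}$.

By (4), the sets $J$ for which $T_J$ is at distance less than $r$ from a given tree intersect pairwise. They therefore form at most an $r^2/M$ fraction of all $r$-element sets. A list of $o(n)$ trees succeeds with probability at most $0.05+o(1)$.

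**(b)** Put $r=\lfloor n^{1/8}\rfloor$ and index the samples by $\mathbb F_p^2\times[t]$. For the $p^2$ non-vertical lines $\ell$, choose disjoint $r$-element sets $J_\ell\subseteq[M]$ uniformly at random. Generate *planted data* by drawing each sample $(x,j)$ independently from $P_{J(x)}$, where $J(x)=\bigcup_{\ell\ni x}J_\ell$.

Fix $\ell$ and condition on $J_\ell$. We claim that the $pt=\alpha m$ samples on $\ell$ are within total variation $o(1)$ of independent draws from $P_{J_\ell}$.

Regard the values of $y_i$ in these samples as column $i$. The columns in $J_\ell$ have the required law. Every other column has the null law $\mu_0^{\otimes pt}$, except for at most $p^2r$ columns planted by other lines. Two lines share at most one point, so each planted column has density at most $\Gamma^t$ with respect to the null law.

Insert the planted columns one at a time, conditioning on the positions of the earlier ones. The next position is uniform among $M'\ge M/2$ null columns. The likelihood ratio for this insertion is an average of $M'$ independent variables with mean one and values in $[0,\Gamma^t]$. Its variance is at most $2\Gamma^t/M$. Summing over insertions, the total variation is at most
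$$p^2r\sqrt{\Gamma^t/M}=O(n^{-1/8}),$$
which proves the claim.

Now let the true tree be $T_{J_\ell}$. An additive adversary keeps the samples on $\ell$. It fills in the others from their conditional law in the planted experiment, given $J_\ell$ and the kept samples. The result is within $o(1)$ of the planted data given $J_\ell$.

An algorithm with the stated guarantee, run on planted data, therefore outputs a tree at distance less than $r$ from $T_{J_\ell}$ with probability at least $2/3-o(1)$, for every $\ell$. By (4), no output serves two lines. The expected list size is at least $(2/3-o(1))p^2$, which exceeds $p^2/2$.

**(c)** Consider one triple. Let $\theta_0$ be the correlation of its attaching edge, let $\theta_a,\theta_b,\theta_c$ be those of its leaf edges, and let $\theta_*$ be that of its inner edge.

At $\theta_*=1$ the two types coincide. The seven nontrivial moments of $y_i$ are then
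$$\theta_0\theta_a,\quad\theta_0\theta_b,\quad\theta_0\theta_c,\quad\theta_a\theta_b,\quad\theta_a\theta_c,\quad\theta_b\theta_c,\quad\theta_0\theta_a\theta_b\theta_c .$$
These are distinct nonconstant monomials. So there are eight parameter choices in $[0.8,0.9]^4$ whose laws are affinely independent in the seven-dimensional probability simplex. Let $\mu$ be their average.

Barycentric coordinates depend continuously on the vertices. Hence, for some $\theta_*<1$ close to $1$ and for either type, $\mu$ is a mixture of the eight perturbed laws with all weights at least $1/16$.

Use this mixture independently in the first $r$ triples, and fix all other parameters. This represents one leaf distribution as a mixture of $8^r$ models on $T_\emptyset$, and also as such a mixture on $T_{[r]}$. All weights are at least $16^{-r}$, and (4) gives the distance. ∎

## Appendix B: Auxiliary Lemmas

### B.1 Proof of Lemma 1

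An internal vertex of $R$ has zero, one or two leaf neighbors. Call it a *chain vertex* if it has exactly one. Let $\kappa$ and $\kappa'$ be the numbers of cherries in $R$ and $R'$. Counting degrees in the tree formed by the internal vertices shows that $R$ has $\kappa-2$ internal vertices with no leaf neighbor. Likewise $R'$ has $\kappa'-2$.

**Step 1: $\kappa+\kappa'\le4\nu$.** Choose one leaf from each cherry of $R$. At least $\kappa-\nu$ of the chosen leaves are not discordant. Let $a$ be one of them, with partner $b$.

The pair is not a cherry in $R'$. So the path $a,v_1,v_2,\dots,b$ in $R'$ has at least two interior vertices. Consider the clades hanging off this path at $v_1$ and $v_2$. If they contained leaves $y_1$ and $y_2$ of $N(a)$, respectively, then $R'$ would display $ay_1|y_2b$ while $R$ displays $ab|y_1y_2$. Since $b\in N(a)$, this would make $a$ discordant.

Hence one of the two clades has no leaf within distance $12$ of $a$ in $R'$. Call it $S(a)$, and say it hangs at $v_i$, where $i\in\{1,2\}$. Let $V(a)$ be the set of its vertices at distance exactly $6$ from $a$. The root of $S(a)$ is within distance $3$ of $a$, so $|V(a)|\ge8$. The vertices of $V(a)$ are internal and have no leaf neighbor.

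Suppose $v\in V(a)\cap V(a')$. Then $a'$ is within distance $12$ of $a$, so $a'\notin S(a)$. The paths from $v$ to $a$ and to $a'$ both pass through $v_i$ and have length $6$. Therefore $a'$ is at distance exactly $i$ from $v_i$. At most four vertices outside $S(a)$ have this property, counting $a$. So each vertex belongs to at most four of the sets $V(a)$.

Double counting gives $8(\kappa-\nu)\le4\kappa'$, that is, $\kappa\le\nu+\kappa'/2$. By symmetry $\kappa'\le\nu+\kappa/2$. Adding the two inequalities proves the claim.

**Step 2: an agreement forest.** Call a leaf $x$ *regular* if it is not discordant and, in both trees, every internal vertex within distance $4$ of $x$ is a chain vertex.

The two trees together have fewer than $2(\kappa+\kappa')$ internal vertices that are not chain vertices. Each has at most $24$ leaves within distance $4$. So the number of irregular leaves is at most
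$$\nu+48(\kappa+\kappa')\le193\,\nu .$$

Let $x$ be regular. In $R$ there is a path of chain vertices $p_{-3},\dots,p_3$ carrying leaves $x_{-3},\dots,x_3$, with $x_0=x$. All seven leaves belong to $N(x)$, so $p_{-2},\dots,p_2$ keep degree three in $R|_{N(x)}$. Thus the leaves at distance $3$ from $x$ are exactly $x_{-1}$ and $x_1$, both in $R$ and in $R|_{N(x)}$.

The same argument applies to $R'$, and the two restrictions are equal. So $x$ has the same two leaves at distance $3$ in both trees.

Join two regular leaves when they are at distance $3$. This gives the same graph for both trees, and its components are paths. Along each path, the parents of the leaves form a path in $R$ and in $R'$, in the same order. So the two trees agree on each component, and different components span disjoint subtrees. Adding every irregular leaf as a singleton gives an agreement forest of $R,R'$.

Each component accounts for two pairs consisting of one of its leaves and an irregular leaf at distance $3$ from it. An irregular leaf is at distance $3$ from at most two regular leaves. Hence there are no more components than irregular leaves, and the forest has at most $386\,\nu$ blocks.

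Replacing each reduced leaf by its common clade gives an agreement forest of $T,T'$ with the same number of blocks. ∎

### B.2 Proof of Lemma 2

Root the tree anywhere. Let $w_j$ be the highest vertex of $V_j$, and order the sets by nondecreasing depth of $w_j$.

Fix $j\ge2$. Since $\mathrm{dist}(w_1,w_j)>2k$, the vertex $w_j$ has an ancestor $p$ exactly $k$ edges above it.

No earlier set $V_i$ meets the subtree rooted at $p$. If it did, then by connectivity either $p\in V_i$, or $w_i$ would lie below $p$ and no deeper than $w_j$. In both cases $\mathrm{dist}(V_i,V_j)\le2k$, a contradiction.

By the Markov property, the earlier sets therefore influence $V_j$ only through $u_p$ and then $u_{w_j}$. Each edge contracts total variation by a factor at most $1-\lambda$, and every marginal probability is at least $\lambda$. So for all states $x,y$,
$$P(u_{w_j}=y\mid u_p=x)\le P(u_{w_j}=y)+(1-\lambda)^k\le(1+\zeta_k)\,P(u_{w_j}=y).$$
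The conditional law of the states in $V_j$, given the earlier sets, is thus at most $1+\zeta_k$ times its marginal law. Multiplying over $j$ proves the lemma. ∎

### B.3 Proof of Lemma 3

Fix integers $a\ge h$ and $s\ge1$ with $\binom{|B|}{a}\le e^{c_0as/3}$. By Theorem 1 and (1), at most $(2n)^{3C_1s}$ trees $T'$ have $s(T,T')=s$. For $C_2$ large, this number is at most $e^{c_0as/3}$, and also $a\ge h_0$.

Take a union bound over these trees and over all $a$-element subsets of $B$. By Theorem 1, the probability that $T$ fails to win some such test is at most
$$e^{c_0as/3}\cdot e^{c_0as/3}\cdot e^{-c_0as}=e^{-c_0as/3}.$$
Summing over $s\ge1$ and $a\ge h$ gives at most $2e^{-c_0h/3}/(1-e^{-c_0/3})$. This is at most $n^{-3}$ when $C_2$ is large enough. ∎
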